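# Testing from indirect observations: on a convex model, simple hypotheses are the worst case

Claude

*Autonomous unpublished manuscript*

We ask how many error-free observations can be replaced, in every testing problem, by $n$ observations contaminated by errors of known distribution. On any convex set of densities, and for any error distribution, we prove that the answer is given by the problems with two simple hypotheses, up to constants that depend only on the prescribed error probability. The hypotheses need not be convex, and the convolution is never inverted. The same principle compares sampling with Gaussian white noise. When the densities of the observations lie between two constant multiples of a fixed density, every testing problem has the same sample complexity in both models, up to constants and without any smoothness assumption. Finally, for Hölder densities on an interval that are allowed to vanish, and for a class of ordinary smooth errors containing the uniform law, removing the errors from the sample before testing costs polynomially more. Our tests come from a minimax argument and are not explicit.

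**Keywords:** minimax testing; inverse problems; comparison of experiments; Hellinger distance

**AMS Subject Classifications:** 62G10; 62B15

## 1. Introduction

Let $X_1,\dots,X_n$ be independent variables with an unknown density $f$, and suppose that we only record

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The errors $\epsilon_i$ are i.i.d., independent of the $X_i$, and have a known density $g$, so that $Y_i$ has density $f*g$. The optimal rates for estimating $f$ (Fan 1991) and for testing $f=f_0$ (Butucea 2007) were first reached by procedures that invert the convolution.

Holzmann, Bissantz, and Munk (2007) discussed the alternative of testing $f*g=f_0*g$. Laurent, Loubes, and Marteau (2011) showed in a white noise model that this can be done without loss in rate. Loubes and Marteau (2013) carried the conclusion over to model (1), for errors whose Fourier transform does not vanish. Later work in this direction includes Schluttenhofer and Johannes (2020) and Vashistha, Phillips, Sarkar, and Farahi (2026).

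The argument of Loubes and Marteau rests on an inequality involving just two densities, which bounds $\|(f-f_0)*g\|$ from below in terms of $\|f-f_0\|$. It ends with a case-by-case comparison of known minimax rates. It therefore has to be redone for each new hypothesis, and it gives no conclusion when the rates are unknown, as with uniform errors.

Our aim is to show that one inequality of this kind controls all testing problems at once. Let $\mathcal F$ be a convex set of densities, let $h$ be the Hellinger distance, and put

$$\omega_n^2=\sup\{h^2(f,f'):\ f,f'\in\mathcal F,\ h^2(f*g,f'*g)\le 1/n\}.$$

If $m$ is much larger than $\omega_n^{-2}$, some pair of densities is distinguished by $m$ error-free observations but not by $n$ contaminated ones. We prove that this is the only obstruction. If $m\le c\,\omega_n^{-2}$, then any two subsets of $\mathcal F$ that are distinguished by $m$ error-free observations are also distinguished by $n$ contaminated ones. The constant $c$ depends only on the error probability. No entropy, dimension or smoothness enters, and the subsets are arbitrary. They may express goodness of fit, a shape constraint or conditional independence, with separation in any distance.

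The theorem holds for any two observation schemes that are affine in $f$, each of sampling or white noise type. It thus transfers both upper and lower bounds between density and white noise models, and between different error laws, without the rates being known. It also extends to the estimation of Hilbert-valued functionals with totally bounded range.

Several earlier ideas are close to ours.

* Donoho and Liu (1991) and Polyanskiy and Wu (2019) showed that a two-point modulus determines the difficulty of estimating a *linear* functional on a convex model. The difficulty of a composite testing problem is usually not determined by two points. Our claim concerns the rate of exchange between two kinds of data.
* Comparing experiments through their tests is classical (Le Cam 1986; Torgersen 1991). Existing reductions, such as those of Nussbaum (1996) and Lou, Bresler, and Pananjady (2024), simulate one experiment from the other. Section 3.3 shows that this requirement can be polynomially more expensive.
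* Our key lemma exchanges the observations gradually. This idea comes from the tensorisation of the "less noisy" order between channels (Körner and Marton 1977; Polyanskiy and Wu 2017; Makur and Polyanskiy 2018). For two sampling schemes on the set of all distributions, and with no remainder term, the lemma is essentially that tensorisation combined with an erasure channel. That case cannot give our result, because in an ill-posed problem no constant bounds $h(f,f')/h(f*g,f'*g)$. We add the restriction to a convex model, a remainder term that absorbs the ill-posedness, the white noise schemes, and the resulting characterisation by $\omega_n$.

Section 2 describes the setting. Section 3 contains the transfer theorem, its consequences for model (1), and a lower bound for strategies that first remove the errors. The remaining proofs are in Section 4.

## 2. Two kinds of observation schemes

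Throughout, the model $\mathcal F$ is a convex subset of a real vector space. A *scheme* is an affine map $A$ on $\mathcal F$ of one of the following two kinds.

In a *sampling scheme*, $Af$ is a probability density on a fixed $\sigma$-finite measure space. A data set of size $n$ consists of $n$ independent draws from $Af$. We put

$$h_A^2(f,f')=\tfrac12\int\big(\sqrt{Af}-\sqrt{Af'}\big)^2 .$$

In a *white noise scheme*, $Af$ belongs to a separable Hilbert space. A data set of size $n$ is $nAf+W_n$, where $W$ is a cylindrical Brownian motion. This amounts to observing $Af$ at noise level $n^{-1/2}$. We put

$$h_A^2(f,f')=\tfrac18\|Af-Af'\|^2 .$$

The error-free scheme $Ef=f$ and the contaminated scheme $Gf=f*g$ are sampling schemes, in any dimension. So is observation through any known Markov kernel with a density, which allows errors that depend on the signal.

For non-empty sets $H_0,H_1\subset\mathcal F$, the minimax testing risk is

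$$R_A(n)=\inf_{\Delta}\Big[\sup_{f\in H_0}P_f(\Delta=1)+\sup_{f\in H_1}P_f(\Delta=0)\Big],$$

where $\Delta$ ranges over the randomised tests based on a data set of size $n$. For a level $\xi\in(0,1)$, the sample complexity $N_A$ is the least $n\ge1$ with $R_A(n)\le\xi$.

If $\pi$ is a non-negative measure on $\mathcal F$ with finite support, we write $P_\pi=\sum_f\pi(f)P_f$. All our experiments are dominated, so the minimax theorem for tests (Kraft 1955; Le Cam 1986, Chapter 16) gives

$$R_A(n)=\sup_{\pi_0,\pi_1}\int\min(dP_{\pi_0},dP_{\pi_1}), \tag{2}$$

where $\pi_i$ ranges over the finitely supported probability measures on $H_i$. Two schemes will be compared through the modulus

$$\omega_n^2=\omega_n^2(A,B)=\sup\{h_A^2(f,f'):\ f,f'\in\mathcal F,\ h_B^2(f,f')\le 1/n\}.$$

The general results need nothing more. For explicit rates we return to model (1) on the real line and use the following condition, in which $\Phi_g$ is the Fourier transform of $g$ and $\beta>0$.

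**Assumption A1** (errors of order $\beta$). *There are constants $c,C>0$ and $T\ge2$ such that:*

1. *$|\Phi_g(t)|\le C(1+|t|)^{-\beta}$ for all $t$, and $|\Phi_g(t)|\ge c(1+|t|)^{-\beta}$ at the odd multiples of $\pi/T$;*
2. *outside a bounded interval, $g$ is $\lceil\beta\rceil$ times continuously differentiable, with $|g^{(j)}|\le Cg$ for $j\le\lceil\beta\rceil$.*

The Laplace law and all gamma laws satisfy A1. The assumption also allows $\Phi_g$ to vanish. The uniform law on an interval of length $w$ satisfies it with $\beta=1$ and $T$ a large multiple of $w$. Its $k$-fold convolution does so with $\beta=k$.

We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{(r)}$ for the norm of the Sobolev space $H^r(\mathbb R)$, $r\in\mathbb R$. For $s>0$ and $0\le a<1$, the convex class $\mathcal C(s,L,a)$ consists of the densities supported in $[0,1]$ that are at least $a$ on this interval and have Hölder norm of order $s$ at most $L$ there.

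## 3. Comparison of error-free and indirect observations

### 3.1. *Transfer of tests*

**Theorem 3.1** *Let $A$ and $B$ be two schemes on a convex model $\mathcal F$, and let $\xi\in(0,1)$. There are positive constants $c_\xi$ and $C_\xi$, depending only on $\xi$, for which the following holds.*

*(i) If $m\,\omega_n^2\le c_\xi$, then for all hypotheses $H_0,H_1\subset\mathcal F$,*

$$R_A(m)\le\xi\quad\Longrightarrow\quad R_B(n)\le\xi .$$

*(ii) If $m\,\omega_n^2\ge C_\xi$, this implication fails for some pair of simple hypotheses.*

*(iii) Suppose that $h_A^2\le\lambda h_B^2$ on $\mathcal F\times\mathcal F$, and let $\lambda'>\lambda>0$. If a sequence of testing problems satisfies $R_A(m)\to0$ as $m\to\infty$, then $R_B(\lceil\lambda' m\rceil)\to0$.*

Thus $n$ observations from $B$ are worth about $\omega_n^{-2}$ observations from $A$ in the least favourable testing problem.

The main step is a comparison in continuous time. To *run a scheme for time $t$* means to draw a Poisson$(t)$ number of observations in the sampling case, and to observe $tAf+W_t$ in the white noise case. Given two finitely supported non-negative measures $\pi_0,\pi_1$ on $\mathcal F$, let

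$$\alpha_A(t)=\int\sqrt{dP_{\pi_0}\,dP_{\pi_1}}$$

be the affinity of the two mixtures when $A$ is run for time $t$.

**Lemma 3.2** *Suppose that $\mathcal F$ is convex and that, for some $\lambda,\gamma\ge0$,*

$$h_A^2(f,f')\le\lambda\,h_B^2(f,f')+\gamma\qquad\text{for all }f,f'\in\mathcal F. \tag{3}$$

*Then $\alpha_B(\lambda t)\le e^{\gamma t}\alpha_A(t)$ for all $\pi_0,\pi_1$ and all $t\ge0$.*

*Proof* Run $A$ for time $t$ and $B$ for time $u$, independently given $f$. Let $\alpha(t,u)$ be the affinity of the two mixture laws of the combined data. Where both mixture likelihoods are positive, let $\bar f_i$ be the posterior mean of $f$ under $\pi_i$. It is a finite convex combination of points of $\mathcal F$, so $\bar f_i\in\mathcal F$. Put

$$D_A(t,u)=\int h_A^2(\bar f_0,\bar f_1)\sqrt{dP_{\pi_0}\,dP_{\pi_1}},$$

and define $D_B$ in the same way. We claim that

$$\partial_t\alpha=-D_A,\qquad \partial_u\alpha=-D_B. \tag{4}$$

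By symmetry it is enough to prove the first identity.

Suppose first that $A$ is a sampling scheme. Let $\alpha_j$ be the affinity when exactly $j$ observations are drawn from $A$, with $u$ fixed. Then

$$\alpha=\sum_j e^{-t}\frac{t^j}{j!}\,\alpha_j,\qquad \partial_t\alpha=\sum_j e^{-t}\frac{t^j}{j!}\,(\alpha_{j+1}-\alpha_j).$$

Since $A$ is affine, one further observation has conditional density $A\bar f_i$ under the $i$th mixture. Integrating it out multiplies the integrand of $\alpha_j$ by

$$\int\sqrt{A\bar f_0\,A\bar f_1}=1-h_A^2(\bar f_0,\bar f_1).$$

This gives (4).

Suppose next that $A$ is a white noise scheme. Fix the data $z$ from $B$, with likelihoods $\ell_f(z)$. With respect to pure noise, the mixture likelihoods are

$$L_i(t)=\sum_f\pi_i(f)\,\ell_f(z)\exp\big(\langle Af,W_t\rangle-t\|Af\|^2/2\big).$$

They involve finitely many coordinates of $W$. Unless one of them is identically zero, they satisfy $dL_i=L_i\langle A\bar f_i,dW\rangle$, and Itô's formula gives

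$$d\sqrt{L_0L_1}=\sqrt{L_0L_1}\,\Big(\tfrac12\langle A\bar f_0+A\bar f_1,dW\rangle-\tfrac18\|A\bar f_0-A\bar f_1\|^2\,dt\Big).$$

The stochastic integral is a martingale, because $A\bar f_i$ is bounded and $L_i$ is square integrable. Taking expectations and integrating in $z$ gives (4).

The distances $h_A$ and $h_B$ are bounded on the convex hull of the supports. By dominated convergence $D_A$ and $D_B$ are continuous, so $\alpha$ is continuously differentiable. For $0\le v\le t$, Equations (3) and (4) yield

$$\frac{d}{dv}\,\alpha(t-v,\lambda v)=D_A-\lambda D_B\le\gamma\,\alpha(t-v,\lambda v).$$

Gronwall's inequality concludes the proof. ∎

Section 4.1 shows that (3) always holds with $\gamma=\omega_n^2$ and $\lambda=4n\omega_n^2$, and deduces Theorem 3.1.

The two-point inequality must hold on a convex set, and not only on $H_0\cup H_1$. To see this, take two white noise schemes with $Af_0=0$, $Bf_0=0$, and $Af_j=1\in\mathbb R$, $Bf_j=e_j\in\mathbb R^k$ for $1\le j\le k$. Then $h_A\le h_B$ on $\{f_0,\dots,f_k\}$. Yet testing $f_0$ against the other points has bounded sample complexity under $A$, and sample complexity of order $\log k$ under $B$.

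The same exchange rate applies to many estimation problems.

**Theorem 3.3** *Let $A$ and $B$ be two schemes on a convex model $\mathcal F$. Let $\tau$ map an arbitrary subset $\mathcal G\subset\mathcal F$ onto a totally bounded subset of a separable Hilbert space. Suppose that an estimator based on $m$ observations from $A$ satisfies, for some $\delta>0$,*

$$\sup_{f\in\mathcal G}P_f(\|\hat\tau-\tau(f)\|>\delta)\le1/3 .$$

*For each $\xi\in(0,1)$ there are $c'_\xi,C'_\xi>0$, depending only on $\xi$, such that if $m\,\omega_n^2\le c'_\xi$, some randomised estimator based on $n$ observations from $B$, with values in $\tau(\mathcal G)$, satisfies*

$$\sup_{f\in\mathcal G}P_f(\|\tilde\tau-\tau(f)\|>C'_\xi\,\delta)\le\xi .$$

No regularity of $\tau$ is assumed, so all bounded real functionals are covered. So is the choice among any finite number of composite hypotheses, coded by orthonormal vectors, with constants that do not depend on their number.

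One may also take for $\tau(f)$ the rejection probability of a given test $\Delta$ based on $m$ observations from $A$. It is estimated within $k^{-1/2}$ by repeating the test $k$ times. Rejecting with probability $\tilde\tau$ then gives a test $\tilde\Delta$, based on $n$ observations from $B$, such that

$$\sup_{f\in\mathcal F}\big|P_f(\tilde\Delta=1)-P_f(\Delta=1)\big|\le\xi \tag{5}$$

as soon as $m\,\omega_n^2$ is below a constant depending only on $\xi$. The whole power function is reproduced.

### 3.2. *Performances under measurement errors*

If $h_A^2\le\lambda h_B^2$, then $\omega_n^2\le\lambda/n$, and Theorem 3.1 gives

$$N_B\le(1+\lambda/c_\xi)\,N_A\qquad\text{for all }H_0,H_1\subset\mathcal F. \tag{6}$$

We first use this to pass between the white noise and density models, for all hypotheses simultaneously.

**Corollary 3.4** *Let the errors have any known distribution on $\mathbb R^d$, possibly degenerate at $0$. Let $q_0$ be a density, let $0<a\le1\le b$, and let $\mathcal F$ be the set of densities $f$ with $aq_0\le Gf\le bq_0$. Let $V$ be the white noise scheme $Vf=Gf/\sqrt{q_0}$. Then, for all $H_0,H_1\subset\mathcal F$,*

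$$N_G\le(1+b/c_\xi)\,N_V,\qquad N_V\le\big(1+1/(ac_\xi)\big)\,N_G .$$

Indeed, $h_G^2=\frac12\int(Gf-Gf')^2/(\sqrt{Gf}+\sqrt{Gf'})^2$ lies between $h_V^2/b$ and $h_V^2/a$. For error-free data on an interval, asymptotic equivalence with white noise holds above Hölder smoothness $1/2$ (Nussbaum 1996) and fails at $1/2$ (Brown and Zhang 1998). Corollary 3.4 shows that, for densities bounded above and below, this failure never affects the order of a sample complexity of testing.

The next consequence is that only the order of the errors matters.

**Corollary 3.5** *Let $I$ be a compact subinterval of $(0,1)$, and let $f_0$ be a density on $[0,1]$ with $0<a\le f_0\le b$. Let $\mathcal F$ be the set of densities on $[0,1]$ that lie between $a$ and $b$ and equal $f_0$ outside $I$. If two error laws satisfy A1 with the same $\beta$, the ratio of their sample complexities is bounded above and below, uniformly over all $H_0,H_1\subset\mathcal F$ for which one of them is finite. The same holds if one of them is replaced by the white noise scheme $f\mapsto(1-d^2/dx^2)^{-\beta/2}f$.*

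On this class, uniform errors are interchangeable with exponential errors, and triangular errors with Laplace errors. Every lower bound and every upper bound passes from one law to the other, whatever the hypotheses. For such densities, the Fourier zeros that Loubes and Marteau (2013) had to exclude have no effect on any testing rate.

We now compute what contaminated observations are worth in error-free ones.

**Proposition 3.6** *Let $s>0$ and $0\le a<1$. Suppose that the errors satisfy A1 or are standard Gaussian, and that $L\ge L_0$, a constant depending on $s$ and $g$. On $\mathcal C(s,L,a)$, the order of $\omega_n^{-2}(E,G)$ as $n\to\infty$ is given in Table 1.*

Table 1. Order of the number of error-free observations that $n$ contaminated observations replace in every testing problem on $\mathcal C(s,L,a)$.

| | Errors of order $\beta$ | Gaussian errors |
|---|---|---|
| $a>0$ | $n^{s/(s+\beta)}$ | $(\log n/\log\log n)^{2s}$ |
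| $a=0$ | $n^{s/(2s+2\beta)}$ | $(\log n/\log\log n)^{s}$ |

Table 1 describes the least favourable problem. For a particular problem, a better bound may follow by comparing $G$ with a smoothed error-free scheme. Consider the class of Corollary 3.5 intersected with a Hölder ball of order $s$ containing $f_0$, and put

$$A_Kf=f_0+k_K*(f-f_0),$$

where $k_K$ is a smooth, compactly supported kernel of order at least $s$ and bandwidth $1/K$. For large $K$, $A_Kf$ is a density in a fixed Hölder ball, uniformly within $CK^{-s}$ of $f$. Lemma 4.1 below gives $h_{A_K}^2\le CK^{2\beta}h_G^2$. Hence every testing problem at resolution $1/K$ costs at most a factor $CK^{2\beta}$ more.

For goodness of fit at $L^2$ distance $\rho$, take $K$ a large multiple of $\rho^{-1/s}$. The error-free complexity $\rho^{-2-1/(2s)}$ of Ingster (1993) then becomes $\rho^{-2-(4\beta+1)/(2s)}$, which is the rate found by Butucea (2007).

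### 3.3. *Limitation of strategies that remove the errors*

A natural way to reuse tests designed for error-free data is to clean the sample once and for all. One may deconvolve and resample, impute the $X_i$, or apply any other randomised map $S:\mathbb R^n\to\mathbb R^m$. The next result shows that, on $\mathcal C(s,L,0)$ and under A1, no such strategy reaches the rate of Table 1.

**Theorem 3.7** *Suppose that A1 holds, and let $s>0$, $L\ge L_0$ and $\xi\in(0,1)$. There is a constant $C$ such that the following holds for all large $n$ and all*

$$m\ge C\,n^{s/(2s+2\beta+1)} .$$

*For every randomised map $S:\mathbb R^n\to\mathbb R^m$, there are a density $f_0\in\mathcal C(s,L,0)$ and a test of $f=f_0$ which has level at most $\xi$ on $m$ error-free observations, but which rejects $S(Y_1,\dots,Y_n)$ with probability at least $1-\xi$ when $f=f_0$.*

By contrast, (5) reproduces the power function of each test for $m$ up to order $n^{s/(2s+2\beta)}$. Between these two powers of $n$, every test can be carried over to the contaminated data, although the data cannot be cleaned.

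### 3.4. *Conclusion*

On a convex model, a Hellinger inequality between pairs of parameters is necessary and sufficient, up to constants, for transferring all tests from one scheme to another. No inverse operator is used, and the operator need not be injective. Theorem 3.7 shows that reconstructing error-free data can be a strictly harder task than testing.

These results have three limitations. The schemes must be known. The transferred tests come from the minimax theorem, and we give no efficient algorithm for them. Finally, Theorem 3.3 does not cover losses such as the supremum norm.

## 4. Proofs of the main results

In Sections 4.1 and 4.2, constants depend only on $\xi$. From Section 4.3 on, $c$ and $C$ are positive constants that may depend on $g$ and on the class, but not on $n$ or $K$.

### 4.1. *Proof of Theorem 3.1*

*Step 1: from the modulus to (3).* For two densities $p,p'$, we have $p+p'\le(\sqrt p+\sqrt{p'})^2\le2(p+p')$. Hence

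$$\tfrac14\int\frac{(p-p')^2}{p+p'}\le h^2(p,p')\le\tfrac12\int\frac{(p-p')^2}{p+p'}. \tag{7}$$

For $f,f'\in\mathcal F$ and $0<v\le1$, the points $f_\pm=(f+f')/2\pm v(f-f')/2$ belong to $\mathcal F$. Passing from $(f,f')$ to $(f_+,f_-)$ multiplies the integral in (7) by $v^2$. So, for a scheme of either kind,

$$\tfrac12v^2h_A^2(f,f')\le h_A^2(f_+,f_-)\le2v^2h_A^2(f,f'). \tag{8}$$

If $h_B^2(f,f')\le1/n$, then $h_A^2(f,f')\le\omega_n^2$. Otherwise take $v^2=1/(2nh_B^2(f,f'))$. Then $h_B^2(f_+,f_-)\le1/n$, and so $h_A^2(f,f')\le2\omega_n^2/v^2$. In both cases,

$$h_A^2\le4n\omega_n^2\,h_B^2+\omega_n^2 .$$

*Step 2: return to a fixed sample size.* Let $k\ge1$, $t=2km$ and $m\omega_n^2\le1/(16k)$. Lemma 3.2 applies with $\gamma t\le1/8$ and $\lambda t\le n/2$.

The affinity does not increase when data are added. Moreover, a Poisson variable with mean at most $n/2$ is at most $n$ with probability at least $1/2$. The affinity $\alpha_B^{(n)}$ for a data set of size $n$ from $B$ therefore satisfies

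$$\alpha_B^{(n)}\le2\alpha_B(\lambda t)\le2e^{1/8}\alpha_A(t)\le3\,\alpha_A(2km). \tag{9}$$

*Step 3: proof of (i).* Suppose that $R_A(m)\le\xi$, and let $r=\xi^2/18$. There is a test based on $m$ observations whose rejection probabilities on $H_1$ exceed those on $H_0$ by at least $(1-\xi)/2$.

A run of time $2km$ provides $k$ independent data sets of size $m$, except with probability at most $e^{-k/4}$. Apply the test to each of them and threshold the average. By Hoeffding's inequality, the total error is at most $r$ for some $k$ depending only on $\xi$.

For probability measures $\pi_i$ on $H_i$, the Cauchy–Schwarz inequality then gives

$$\alpha_A(2km)^2\le\int\min(dP_{\pi_0},dP_{\pi_1})\int\max(dP_{\pi_0},dP_{\pi_1})\le2r .$$

Take $c_\xi=1/(16k)$. The minimum of two numbers is at most their geometric mean, so (2) and (9) give $R_B(n)\le3\sqrt{2r}=\xi$.

*Step 4: proof of (ii).* Choose $f,f'$ with $h_B^2\le1/n$ and $h_A^2\ge C_\xi/(2m)$. Form $f_\pm$ with $v=(1-\xi)/4$, and test $f_-$ against $f_+$.

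By (8), the affinity for $n$ observations from $B$ is at least $1-2v^2$. The total variation distance is thus at most $2v$, and $R_B(n)\ge1-2v>\xi$. On the other hand,

$$R_A(m)\le\exp\big(-m\,h_A^2(f_+,f_-)\big)\le\exp(-v^2C_\xi/4)\le\xi$$

if $C_\xi$ is large enough.

*Step 5: proof of (iii).* Take $1<\kappa<\lambda'/\lambda$. A run of $A$ for time $\kappa m$ contains a data set of size $m$ with probability tending to one. As in Step 3, $\alpha_A(\kappa m)\to0$ uniformly over the priors. Lemma 3.2 with $\gamma=0$ gives the same for $\alpha_B(\lambda\kappa m)$.

A run of $B$ for time $\lambda\kappa m$ uses at most $\lceil\lambda'm\rceil$ observations with probability tending to one. We conclude as in Steps 2 and 3. ∎

### 4.2. *Proof of Theorem 3.3*

We reduce estimation to testing by means of the random binary codes of Raginsky and Lazebnik (2009).

Choose $r$ with $24\sqrt{2r}=\xi$. From $k$ independent copies of $\hat\tau$, select one that lies within $2\delta$ of more than half of the copies, if there is one. When a majority of the copies is within $\delta$ of $\tau(f)$, the selected copy exists and is within $3\delta$ of $\tau(f)$. So, for some $k$ depending only on $\xi$, a run of $A$ for time $2km$ yields an estimator $\check\tau$ with error at most $3\delta$, except with probability $r$. Put $c'_\xi=1/(16k)$ and $\Lambda=3\delta/r$.

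Fix a finitely supported prior $\Pi$ on $\mathcal G$. Let $\zeta$ be a standard Gaussian vector in the span of $\tau(\operatorname{supp}\Pi)$, let $\vartheta$ be independent and uniform on $[0,2\pi]$, and set

$$U(x)=\operatorname{sign}\cos\big(\langle\zeta,x\rangle/\Lambda+\vartheta\big).$$

For all $x,y$,

$$P\big(U(x)\ne U(y)\big)=\pi^{-1}\,\mathbb E\operatorname{dist}\big(\langle\zeta,x-y\rangle/\Lambda,\,2\pi\mathbb Z\big)\le\|x-y\|/\Lambda .$$

Since $\operatorname{dist}(z,2\pi\mathbb Z)\ge1-\cos z$, this probability is at least $(1-e^{-1/2})/\pi>1/8$ when $x,y$ lie in the span and $\|x-y\|\ge\Lambda$.

For fixed $U$, split $\Pi=\pi_0+\pi_1$ according to the value of $U(\tau(f))$. Let $e(U)=\int\min(dP_{\pi_0},dP_{\pi_1})$ be the Bayes error for guessing this value from the run of $A$. The guess $U(\check\tau)$ shows that

$$\mathbb E\,e(U)\le r+3\delta/\Lambda=2r .$$

As $\Pi$ has mass one, $\alpha_A(2km)\le\sqrt{e(U)}$. By (9), $\alpha_B^{(n)}\le3\sqrt{e(U)}$.

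Now draw $f$ from $\Pi$, observe $n$ data from $B$, and draw $f'$ from the posterior. This rule does not depend on $U$. If $p$ is the posterior probability that $U(\tau(f))=1$, then for fixed $U$,

$$P\big(U(\tau(f'))\ne U(\tau(f))\big)=\mathbb E[2p(1-p)]\le\mathbb E\sqrt{p(1-p)}=\alpha_B^{(n)} .$$

Averaging over $U$ and using Jensen's inequality, we obtain

$$P\big(\|\tau(f')-\tau(f)\|\ge\Lambda\big)\le24\sqrt{2r}=\xi .$$

Round $\tau(f')$ to a fixed finite $\delta$-net of $\tau(\mathcal G)$. For every finitely supported prior, we then have a rule with values in the net and Bayes risk at most $\xi$ at accuracy $\Lambda+\delta$.

The randomised rules with values in a finite set form a convex weak-* compact set, on which each risk is affine and continuous. The minimax theorem gives a single rule with risk at most $\xi$ on all of $\mathcal G$. We may take $C'_\xi=1+3/r$. ∎

### 4.3. *Proof of Corollary 3.5*

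For $0<d<1/4$, write $I_d=[1/2-d,1/2+d]$ and $q_d=\mathbf 1_{[0,1]\setminus I_d}*g$.

**Lemma 4.1** *Suppose that A1 holds.*

*(a) If $f,f'$ are densities on $[0,1]$ bounded by $b$, then $\|f-f'\|_{(-\beta)}\le C\,h_G(f,f')$.*

*(b) For each compact interval $I\subset(0,1)$ there is $d\in(0,1/4)$ such that every bounded $\nu$ supported in $I$ satisfies*

$$|\nu*g|\le2\|\nu\|_\infty\,q_d,\qquad\int\frac{(\nu*g)^2}{q_d}\le C\|\nu\|_{(-\beta)}^2 .$$

*Proof* (a) Let $J=[-1/2,T-1/2]$. Fix a smooth cut-off $\zeta$, equal to one on $[0,1]$ and supported in the interior of $J$. The functions $e^{itx}$, with $t$ an odd multiple of $\pi/T$, form an orthogonal basis of $L^2(J)$. For a Schwartz function $\varphi$, write $\zeta\varphi=\sum_tc_te^{itx}$ on $J$. Parseval's identity for integer orders, followed by interpolation, gives

$$\sum_t|c_t|^2(1+|t|)^{2\beta}\le C\|\varphi\|_{(\beta)}^2 .$$

The function $\tilde\varphi(y)=\sum_tc_te^{ity}/\Phi_g(t)$ satisfies $\mathbb E\,\tilde\varphi(x+\epsilon)=\varphi(x)$ on $[0,1]$. Since $|\tilde\varphi|^2$ has period $T$,

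$$\int|\tilde\varphi|^2\,Gf\le b\int_J|\tilde\varphi|^2\le C\|\varphi\|_{(\beta)}^2 .$$

By the Cauchy–Schwarz inequality and (7),

$$\Big|\int\varphi\,(f-f')\Big|^2=\Big|\int\tilde\varphi\,(Gf-Gf')\Big|^2\le4h_G^2(f,f')\int|\tilde\varphi|^2(Gf+Gf'). \tag{10}$$

Duality gives (a).

(b) Let $q=\mathbf 1_{[0,1]}*g$. Take a smooth compactly supported cut-off, with values in $[0,1]$, equal to one within distance $2$ of the exceptional interval of A1. Use it to write $g=g_1+g_2$, with $g_1$ compactly supported. Since $\Phi_{g_1}$ is the convolution of $\Phi_g$ with a Schwartz function, $|\Phi_{g_1}(t)|\le C(1+|t|)^{-\beta}$.

The function $\nu*g_1$ is supported in the compact set $\Sigma_1=I+\operatorname{supp}g_1$. The continuous function $q$ is positive there, because $I\subset(0,1)$. Hence

$$\int(\nu*g_1)^2/q\le C\|\nu*g_1\|^2\le C\|\nu\|_{(-\beta)}^2 .$$

The function $\nu*g_2$ is supported in the set $\Sigma_2$ of points $y$ such that $[y-1,y]$ meets $\operatorname{supp}g_2$. On such an interval $|g'|\le Cg$, so $\sup_{[y-1,y]}g\le Cq(y)$. The derivatives of $g_2$ up to order $\lceil\beta\rceil$ obey the same bound there. Pair $\nu$ with $g_2(y-\cdot)$ multiplied by a cut-off supported in $(0,1)$ and equal to one on $I$. This gives $|\nu*g_2(y)|\le C\|\nu\|_{(-\beta)}\,q(y)$, and so

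$$\int(\nu*g_2)^2/q\le C\|\nu\|_{(-\beta)}^2 .$$

Finally, $q-q_d=\mathbf 1_{I_d}*g$ tends to zero uniformly as $d\to0$, and it is at most $Cd\,q$ on $\Sigma_2$. For small $d$ we therefore have $q\le2q_d$ on $\Sigma_1\cup\Sigma_2$. Together with $|\nu*g|\le\|\nu\|_\infty q$, this proves (b). ∎

On the class of Corollary 3.5 we have $Gf\ge aq_d$. By Lemma 4.1 and (7), $h_G^2(f,f')$ is bounded above and below by constant multiples of $\|f-f'\|_{(-\beta)}^2$. The same is true for the white noise scheme in the statement. The corollary follows from (6). ∎

### 4.4. *Proof of Proposition 3.6*

#### 4.4.1. *A family of perturbations*

Take $d$ from Lemma 4.1(b) with $I=[1/4,3/4]$. For Gaussian errors take $d=1/8$. Fix a smooth density $f_*$ on $[0,1]$ that vanishes on $I_{d/2}$ and is at least $1$ outside $I_d$. Let $L_0$ be its Hölder norm plus one.

Choose $\psi,\chi\in C_c^\infty(0,1)$ with $|\psi|\le\chi$, with $\psi=\chi=1$ on some interval $Q$, and with $\int x^j\psi=0$ for $0\le j<\lceil\beta\rceil$. To obtain them, start from a non-negative bump with a plateau and correct its moments on a disjoint interval.

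Split $I_{d/2}$ into $K$ equal cells, and let $\psi_j,\chi_j,Q_j$ be the copies of $\psi,\chi,Q$ rescaled to the $j$th cell. With $r=\lceil\beta\rceil$, the function $\psi$ is the $r$th derivative of an element of $C_c^\infty(0,1)$. Hence $\|\sum_j\theta_j\psi_j\|_{(-r)}\le CK^{-r}\|\sum_j\theta_j\psi_j\|$, and by interpolation

$$\Big\|\sum_j\theta_j\psi_j\Big\|_{(-\beta)}^2\le CK^{-2\beta-1}\sum_j\theta_j^2 . \tag{11}$$

Put $\eta=c_1K^{-s}$, $\kappa=\eta\sum_j\int\chi_j$, and

$$f_\theta=(1-\kappa)f_*+\eta\sum_{j=1}^K(\chi_j+\theta_j\psi_j),\qquad\theta\in[-1,1]^K. \tag{12}$$

If $c_1$ is small enough, then $f_\theta\in\mathcal C(s,L,0)$ and $Gf_\theta\ge q_d/2$. We write $f^\circ$ for the density (12) with $\theta=0$ when $a=0$, and $f^\circ=1$ when $a>0$.

For $f,f'\in\mathcal C(s,L,a)$ we always have $h_E^2\le\|f-f'\|$, and $h_E^2\le\|f-f'\|^2/(8a)$ if $a>0$. In each case below we prove two statements, for values of $K$ of the same order:

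* $h_G^2\le1/n$ implies $\|f-f'\|\le CK^{-s}$;
* some pair $f^\circ\pm\nu$ has $h_G^2\le1/n$, while $h_E^2\ge c\eta^2$ if $a>0$ and $h_E^2\ge c\eta$ if $a=0$.

It follows that $\omega_n^{-2}$ is of order $K^{2s}$ if $a>0$, and of order $K^s$ if $a=0$.

#### 4.4.2. *The two types of errors*

*Case 1: errors of order $\beta$.* Let $K$ be of order $n^{1/(2s+2\beta)}$, and let $\nu=f-f'$. On each of $K$ equal cells of $[0,1]$, approximate $\nu$ by a Taylor polynomial. This gives a piecewise polynomial $p$ of bounded degree with $\|\nu-p\|\le CK^{-s}$.

Multiply $p$ on each cell by a rescaled copy of $\chi$, and call the result $\varphi$. Equivalence of norms on polynomials of bounded degree gives $\int p\varphi\ge c\|p\|^2$, $\|\varphi\|\le C\|p\|$ and $\|\varphi\|_{(\beta)}\le CK^\beta\|p\|$. Therefore

$$c\|p\|^2\le\int\nu\varphi+CK^{-s}\|p\|\le C\big(K^\beta\|\nu\|_{(-\beta)}+K^{-s}\big)\|p\| .$$

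By Lemma 4.1(a), $h_G^2\le1/n$ implies $\|\nu\|\le CK^{-s}$.

For the second statement take $\nu=\eta\sum_j\psi_j$. Lemma 4.1(b) and (11) give $h_G^2\le C\eta^2K^{-2\beta}$, which is at most $1/n$ if $K$ is a large multiple of $n^{1/(2s+2\beta)}$. If $a>0$, then $h_E^2\ge c\eta^2$. If $a=0$, the two densities equal $2\eta$ and $0$ on $\bigcup_jQ_j$, so $h_E^2\ge c\eta$.

*Case 2: Gaussian errors.* Let $p$ be the projection of $\nu=f-f'$, in $L^2[0,1]$, on the polynomials of degree at most $K$. Jackson's theorem gives $\|\nu-p\|\le CK^{-s}$. Expansion in Legendre polynomials shows that the coefficients of $p$ are at most $C^K\|p\|$.

The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(x+\epsilon)=x^j$ and $\mathbb E\,\mathrm{He}_j(x+\epsilon)^2\le4^jj!$ on $[0,1]$. Applying (10) to each monomial gives

$$\|p\|^2=\int\nu p\le(CK)^{K/2}\,h_G\,\|p\| .$$

With $K=\lfloor\log n/(2\log\log n)\rfloor$, the condition $h_G^2\le1/n$ implies $\|\nu\|\le CK^{-s}$.

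For the second statement, let $k=\lceil3\log n/\log\log n\rceil$ and $K=2k$. Consider the polytope of vectors $\theta\in[-1,1]^K$ for which $\nu=\eta\sum_j\theta_j\chi_j$ is orthogonal to $1,x,\dots,x^{k-1}$. An extreme point has at least $k$ coordinates equal to $\pm1$, which gives the required lower bounds on $h_E^2$. By the Hermite expansion of $(\nu*g)/g$, for large $n$,

$$h_G^2\le\int|\nu*g|\le\Big(\int\frac{(\nu*g)^2}{g}\Big)^{1/2}=\Big(\sum_{j\ge k}\frac{(\int x^j\nu)^2}{j!}\Big)^{1/2}\le\frac{C}{\sqrt{k!}}\le\frac1n .\qquad∎$$

### 4.5. *Proof of Theorem 3.7*

#### 4.5.1. *Construction of a particular test*

Use the family (12) with $K=\lceil n^{1/(2s+2\beta+1)}\rceil$, and let $\theta$ be uniform on $\{-1,0,1\}^K$. On $Q_j$ we have $f_\theta=\eta(1+\theta_j)$. The total length $\ell$ of the $Q_j$ does not depend on $K$.

Fix a large constant $\mu$. A test may ignore observations, so it is enough to treat $m=\lceil\mu/(\eta\ell)\rceil$. For a sample of $m$ points, let $Z_j$ indicate that some point falls in $Q_j$. Define the event

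$$\mathcal E_\theta=\Big\{\sum_{j:\,\theta_j=-1}Z_j=0,\quad\sum_{j:\,\theta_j=0}Z_j\ge\mu/6,\quad\sum_jZ_j\le3\mu\Big\}.$$

Our test of $f=f_\theta$ rejects outside $\mathcal E_\theta$.

An error-free sample has no point in the $Q_j$ with $\theta_j=-1$. Given $\theta$, its number of points in $\bigcup_jQ_j$ is binomial with mean at most $2\mu+o(1)$. Its number of points in the $Q_j$ with $\theta_j=0$ is binomial, with a mean that tends to $\mu/3$ in probability. Two points share the same $Q_j$ with probability $O(1/K)$. By Chebyshev's inequality, on average over $\theta$,

$$P\big((X_1,\dots,X_m)\notin\mathcal E_\theta\big)\le14/\mu+o(1). \tag{13}$$

#### 4.5.2. *Behaviour on the cleaned sample*

Fix $j$ and the coordinates $\theta_k$, $k\ne j$. Let $p_v$ be the density of $(Y_1,\dots,Y_n)$ when $\theta_j=v$. Then

$$p_{\pm1}=p_0\prod_{i=1}^n\big(1\pm u(Y_i)\big),\qquad u=\frac{\eta\,\psi_j*g}{Gf_\theta}\bigg|_{\theta_j=0}.$$

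By Lemma 4.1(b) and (11), $|u|\le C\eta$ and $n\,\mathbb E_0u^2(Y_1)\le Cn\eta^2K^{-2\beta-1}\le C$. Bernstein's inequality shows that, for a suitable constant $C_1$, we have $\sum_iu^2(Y_i)\le C_1$ outside an event of $p_0$-probability at most $e^{-c/\eta^2}=o(1/K)$.

When this bound holds and $n$ is large, $p_{-1}p_1=p_0^2\prod_i(1-u^2(Y_i))\ge e^{-2C_1}p_0^2$. It follows that

$$p_0\le C\big(\mu^{1/2}p_{-1}+\mu^{-1/2}p_1\big), \tag{14}$$

with $C$ independent of $\mu$.

Now compute the $Z_k$ from the cleaned sample $S(Y_1,\dots,Y_n)$, and put

$$F_j=Z_j\;\mathbf 1\Big\{\sum_kZ_k\le3\mu\Big\}\;\mathbf 1\{Z_k=0\text{ for all }k\ne j\text{ with }\theta_k=-1\}.$$

As a function of the sample and of $\theta$, the variable $F_j$ does not involve $\theta_j$. Let $M_v=\sum_jF_j\mathbf 1\{\theta_j=v\}$. By construction,

$$M_{-1}\le1,\qquad M_1\le3\mu,\qquad M_0\ge(\mu/6)\,\mathbf 1_{\mathcal E_\theta}.$$

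Integrate $F_j$ against (14), average over the other coordinates of $\theta$ and over the randomisation of $S$, and sum over $j$. This gives

$$\mathbb EM_0\le C\big(\mu^{1/2}\,\mathbb EM_{-1}+\mu^{-1/2}\,\mathbb EM_1\big)+o(1)\le4C\mu^{1/2}+o(1).$$

Therefore

$$P\big(S(Y_1,\dots,Y_n)\in\mathcal E_\theta\big)\le24C\mu^{-1/2}+o(1). \tag{15}$$

Choose $\mu$ so that the right-hand sides of (13) and (15) add up to at most $\xi$ for large $n$. For some value of $\theta$, the two conditional probabilities then add up to at most $\xi$. The density $f_0=f_\theta$, with the test that rejects outside $\mathcal E_\theta$, has the stated properties. ∎
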